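# Fresh Weights Can Reverse Self-Stabilization: The Cost of Uneven Splits in Decoupled Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous split training can save memory by combining stale activations and stale returned gradients with each block's current weights. At a zero-loss point this rule has the same linearization as weight stashing, wherever the network is cut. We show that the two differ at the next order. With stashing, oscillation at the stability threshold moves the iterates toward flatter minimizers. With fresh weights and delay $\tau$, the in-block part of this drift is multiplied by $\sin\frac{\pi}{4\tau+2}$, and the resulting drift can raise the sharpness. We prove a sign criterion for stability that applies to general smooth networks. For scalar residual networks with a small clipping level, we determine the critical learning rate for global convergence. It is exact for splits with at most two block sizes. For any split, its ratio to the stashing value tends to $\exp(-\mathrm{KL})$ as the delay grows, where KL is the divergence of the block proportions from uniform. A correction using one extra weight buffer restores the local stability of stashing.

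## 1 Introduction

Split learning lets a client fine-tune a model that is too large for its own hardware. The client keeps a few layers and a server keeps the rest, so the cut is very uneven by design. To hide communication time, several batches are kept in flight, and a gradient reaches a block $\tau$ updates after the forward pass that produced it.

The block must then choose the weights at which to differentiate. *Weight stashing* uses the old weights and stores $\tau$ extra copies. *CommuteProp* (Chen et al., 2026) uses the current weights and stores none. For least squares with residual $r$, both have the form

$$
\theta_{t+1}=\theta_t-\eta\,G(\phi_t,\theta_{t-\tau})\,r(\theta_{t-\tau}). \tag{1}
$$

Here $G(\phi,\theta)$ is the transposed Jacobian assembled from block weights $\phi$ and from messages computed at $\theta$. Stashing takes $\phi_t=\theta_{t-\tau}$ and CommuteProp takes $\phi_t=\theta_t$.

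With a common delay, the iterates of stashing do not depend on where the network is cut. Those of CommuteProp do. We ask: **can the position of the cut decide whether training converges?**

Linearization suggests that it cannot. For both rules and every cut, a zero-loss point loses stability when its sharpness crosses the same threshold. But gradient methods that start above their threshold often converge anyway, because oscillation carries them to flatter minimizers. We show that fresh weights alter this mechanism. The current weights oscillate almost a quarter period out of phase with the stale residual, so the in-block part of the flattening drift nearly averages out. In scalar networks, the remaining drift equalizes the gradient norms of *blocks*, whereas flatness requires equal gradient norms of *layers*. For an uneven split these goals conflict.

Our contributions are the following. (1) For general smooth networks, the sign of one explicit number decides whether the iterates converge or sharpen at the stability threshold. It is never negative for stashing and can be negative for CommuteProp. (2) For clipped training of scalar residual networks, we find sharp thresholds for global convergence. Between the thresholds of the two rules, stashing converges and CommuteProp oscillates forever from the same open set of initial points. (3) We characterize the linear recomputation rules that never reverse the drift, and give one that stores only the last update.

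## 2 Related Works

**Training without weight stashing.** PipeDream (Harlap et al., 2018) introduced stashing, and Ilin and Richtárik (2026) prove convergence rates for a randomized model of it. Recomputation with current weights appears in Features Replay (Huo et al., 2018), whose analysis assumes that the update is a descent direction. PipeMare (Yang et al., 2021) studies the weight discrepancy in a linear model and corrects it by extrapolation. Elam et al. (2026) bound it through scheduling. Kosson et al. (2021) found no benefit from stashing in their experiments. To our knowledge, no earlier work shows that the partition changes the direction of the sharpness drift or the critical learning rate.

**Edge of stability.** The linear threshold under delay goes back to Levin and May (1976), and Giladi et al. (2020) applied it to minima selection. Without delay, the edge of stability was documented by Cohen et al. (2021), and its self-stabilization mechanism was identified by Damian et al. (2023). Drift toward flat minimizers is proved by Arora et al. (2022) for normalized gradient descent and by Kreisler et al. (2023) for scalar networks. The closest convergence theorems are those of MacDonald et al. (2025), MacDonald and Vidal (2026) and Gan (2026). They concern exact gradients without delay, for which the drift lowers the sharpness.

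**Dynamical systems.** Our local theorem is a discrete analogue of the two cases of Hopf bifurcation without parameters (Fiedler et al., 2000). The global proof adapts three classical ideas: multipliers for odd nonlinearities (Zames and Falb, 1968), counting sign changes (Mallet-Paret, 1988), and approximation by differential inclusions (Benaïm et al., 2005). The antiperiodicity that appears in it is the symmetry of Kaplan and Yorke (1974). We prove the versions we need.

## 3 Methodology

### 3.1 Recomputation Rules

The network has $L$ blocks $h_{l+1}=\Phi_l(h_l;\theta^{[l]})$, each of which may contain many residual layers. Let $f(\theta)=h_{L+1}\in\mathbb R^N$ collect the outputs on the training set. Put $r=f-y$ and $J=Df$, and let the loss be $\frac12|r|^2$. For $v\in\mathbb R^N$ define

$$
G(\phi,\theta)v=\nabla_\phi\sum_{l=1}^L\Big\langle \Phi_l\big(h_l(\theta);\phi^{[l]}\big),\ \Big(\frac{\partial f}{\partial h_{l+1}}(\theta)\Big)^{\!\top}v\Big\rangle .
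$$

The summands are the local losses of Chen et al. (2026), and $G(\theta,\theta)=J(\theta)^\top$.

We fix a delay $\tau\ge1$ and fill the pipeline at the initial point, so $\theta_{-\tau}=\dots=\theta_0$. A *recomputation rule* is a choice

$$
\phi_t=\sum_{k=0}^{\tau}c_k\theta_{t-k},\qquad c_k\in\mathbb R,\qquad\sum_kc_k=1 .
$$

CommuteProp has $c_0=1$ and stashing has $c_\tau=1$. We write $r_t=r(\theta_t)$.

### 3.2 Linear Stability

At a zero-loss point, every rule linearizes to $r_{t+1}=r_t-\eta JJ^\top r_{t-\tau}$. An eigenvalue $k$ of $\eta JJ^\top$ gives the characteristic equation

$$
\mu^\tau(1-\mu)=k. \tag{2}
$$

Set

$$
\omega=\frac{\pi}{2\tau+1},\qquad \gamma_*=\sin\frac\omega2,\qquad \alpha_\tau=2\gamma_* .
$$

All roots of (2) lie in the open unit disk exactly when $0<k<\alpha_\tau$ (Levin and May, 1976). At $k=\alpha_\tau$, a root on the unit circle satisfies $|1-\mu|=\alpha_\tau$. The roots on the circle are therefore $\exp(\pm i\omega)$, and the rest are inside. These two roots are simple and move outward as $k$ increases, because $d\log k/d\log\mu=\tau+\mu/(\mu-1)$ has real part $\tau+\frac12$ on the circle.

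In particular, fresh weights do not remove the staleness of a block's own curvature. Lemma 4.3 of Chen et al. (2026) bounds the gradient error by cross-block terms alone, but the returned gradient also depends on the block's own old weights. For one block with $f(\theta)=\theta$ and any loss $\mathcal L$, the error is $\mathcal L'(\theta_t)-\mathcal L'(\theta_{t-\tau})$, although there are no cross-block terms. We do not use that lemma.

## 4 Convergence Analysis

### 4.1 Preliminary

**Assumption 4.1 (Regular Minimizers).** *The blocks are smooth. The set $M$ of zero-loss points at which $J$ has full row rank and $JJ^\top$ has a simple largest eigenvalue is nonempty.*

The set $M$ is a manifold. Let $\pi$ be the nearest-point projection onto it, defined nearby, and put $p_t=\pi(\theta_t)$. At $p\in M$, let $P$ be the orthogonal projector onto the tangent space $\ker J$. The *sharpness* $\lambda(p)$ is the largest eigenvalue of $JJ^\top$. For $v\in\mathbb R^N$ put

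$$
H_v=\nabla^2\langle v,f\rangle(p),\qquad B_v=\partial_\phi\big[G(\phi,p)v\big]_{\phi=p}.
$$

Thus $B_v$ is the block-diagonal Hessian of the local losses. When $v$ is the unit top eigenvector of $JJ^\top$, we write $H=H_v$, $B=B_v$ and $g=J^\top v$. Differentiating $\lambda=|J^\top v|^2$ shows that the gradient of $\lambda$ along $M$ is $2PHg$. Define

$$
V_\gamma=-P\big(H-(1-\gamma)B\big)g,\qquad
\kappa_\gamma=-\tfrac12\,d\lambda(V_\gamma)=|PHg|^2-(1-\gamma)\langle PHg,Bg\rangle. \tag{3}
$$

Neither depends on the sign of $v$. The *phase factor* of a rule is

$$
\gamma=\sum_{k=0}^\tau c_k\cos\big((\tau-k)\omega\big)=\sum_{k=0}^\tau c_k\sin\big((k+\tfrac12)\omega\big). \tag{4}
$$

It equals $1$ for stashing and $\gamma_*\sim\pi/(4\tau)$ for CommuteProp. Proofs not given below are in Appendix A.

### 4.2 Stability at the Threshold

**Theorem 4.2.** *Let $p^*\in M$ satisfy $\eta\lambda(p^*)=\alpha_\tau$. Consider (1) with a rule of phase factor $\gamma$.*

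*(a) If $\kappa_\gamma(p^*)>0$, then for every $\epsilon>0$, all trajectories that start sufficiently close to $p^*$ stay within $\epsilon$ of it and converge to a point of $M$.*

*(b) If $\kappa_\gamma(p^*)<0$, there is $\delta>0$ such that every neighbourhood of $p^*$ contains a nonempty open set of initial points whose trajectories reach $\lambda(p_t)\ge\lambda(p^*)+\delta$.*

Part (a) includes initial points on the linearly unstable side of $p^*$. Neither part needs a sign condition on the first Lyapunov coefficient. For stashing, $\kappa_1=|PHg|^2$, so part (a) applies at every point that is not critical for the sharpness. For other rules, part (b) occurs arbitrarily close to the flattest minimizers.

**Corollary 4.3.** *Let $\gamma\ne1$. Let $p^\flat$ be a strict local minimum of $\lambda$ on $M$ at which $PBg\ne0$. Then points with $\kappa_\gamma<0$ accumulate at $p^\flat$.*

*Proof.* At $p^\flat$ we have $PHg=0$, so $V_\gamma=(1-\gamma)PBg\neq0$. Along the integral curve of $V_\gamma$ from $p^\flat$, the sharpness exceeds $\lambda(p^\flat)$ at all small positive times. By the mean value theorem, $d\lambda(V_\gamma)>0$ at arbitrarily small times. ∎

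### 4.3 Global Convergence and the Cost of an Uneven Split

To follow the drift far from the threshold, we take $N=1$ and clip the output error. In (1) we replace $r$ by

$$
\psi(r)=\max\{-\zeta,\min\{r,\zeta\}\},
$$

which amounts to using the Huber loss. Clipping keeps the oscillation of order $\zeta$ and leaves the linear threshold unchanged. In this subsection the rule is CommuteProp or stashing.

An *admissible arc* of length $T\ge0$ is a Lipschitz curve $p:[0,T]\to M$, together with a measurable function $\gamma(\sigma)$, such that almost everywhere

$$
\gamma_*\le\gamma(\sigma)\le\min\Big\{1,\frac{\eta\lambda(p(\sigma))}2\Big\},\qquad
\dot p=\begin{cases}V_{\gamma(\sigma)}(p)&\text{for CommuteProp},\\ V_1(p)&\text{for stashing}.\end{cases} \tag{5}
$$

For either rule, an arc of positive length lies in $\{\eta\lambda\ge\alpha_\tau\}$.

**Lemma 4.4 (Slow Dynamics).** *Fix a network with $N=1$, a compact set $\mathcal K\subset M$, and $\eta,A,T,\epsilon>0$. The following holds for all sufficiently small $\zeta$. Suppose that $t_0\ge4\tau$ and $\operatorname{dist}(\theta_t,\mathcal K)\le A\zeta$ for $t_0-4\tau\le t\le t_1$. Define the clock*

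$$
\sigma_t=\sum_{s=t_0}^{t-1}\Delta_s,\qquad \Delta_s=\frac{\eta\,\psi(r_{s-\tau})\,r_{s-\tau}}{\lambda(p_s)}\ge0 .
$$

*If $\sigma_{t_1}\le T$, there is an admissible arc of length $T'$ with $|T'-\sigma_{t_1}|\le\epsilon$ and $|p_t-p(\min\{\sigma_t,T'\})|\le\epsilon$ for $t_0\le t\le t_1$.*

Now consider the *scalar residual network* with $n$ layers $h\mapsto h+(a_i-1)h$, and with input and target equal to $1$. Then $f=\prod_ia_i$. We work in the positive orthant and take $M=\{a>0:f=1\}$. The blocks have sizes $m_1,\dots,m_L$, and layer $i$ lies in block $l(i)$. Put

$$
z_i=a_i^2,\qquad s_i=1/z_i,\qquad S_l=\sum_{l(i)=l}s_i .
$$

On $M$, $s_i$ and $S_l$ are the squared gradient norms of $f$ for a layer and for a block. The sharpness is $\lambda=\sum_is_i\ge n$, with equality only at $a=\mathbf 1$.

Direct differentiation gives $g_i=1/a_i$, $(Hg)_i=g_i(\lambda-s_i)$ and $(Bg)_i=g_i(S_{l(i)}-s_i)$. Hence $\dot p=V_\gamma(p)$ reads

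$$
\dot z_i=2(q_i-\bar q),\qquad q_i=\gamma s_i+(1-\gamma)S_{l(i)},\qquad \bar q=\frac1\lambda\sum_js_jq_j. \tag{6}
$$

For $\gamma=1$ the drift vanishes when all $s_i$ are equal. For $\gamma=0$ it vanishes when all $S_l$ are equal.

We use the following terms.

- A rule *converges globally* at $\eta$ if, for every compact set of positive initial points and all sufficiently small $\zeta$, every trajectory from that set converges to a point of $M$.
- It *fails* at $\eta$ if there is a nonempty open set of positive initial points such that, for all sufficiently small $\zeta$, every trajectory from that set has $|r_t|>\zeta$ infinitely often.
- It has *critical learning rate* $\eta^*$ if it converges globally for $\eta<\eta^*$ and fails for $\eta>\eta^*$.

**Theorem 4.5.** *Consider the scalar residual network with any delay $\tau\ge1$.*

*(a) Stashing has critical learning rate $\alpha_\tau/n$. So does CommuteProp when all blocks have the same size.*

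*(b) Suppose there are two block sizes $m_-<m_+$, and the blocks of these sizes contain $n_-$ and $n_+$ layers in total. Put*

$$
\ell(x)=n_-x^{n_+/n}+n_+x^{-n_-/n},\qquad Q(\gamma)=\frac{\gamma+(1-\gamma)m_+}{\gamma+(1-\gamma)m_-}.
$$

*Then CommuteProp has critical learning rate $\alpha_\tau/\lambda_\tau$, where $\lambda_\tau=\ell(Q(\gamma_*))>n$.*

*(c) For an arbitrary split, put*

$$
\lambda_\infty=L\prod_lm_l^{m_l/n}=n\exp(\mathrm{KL}),\qquad \mathrm{KL}=\sum_l\frac{m_l}n\log\frac{Lm_l}{n}.
$$

*There is $C_0$, depending only on the split, such that CommuteProp converges globally if $\alpha_\tau/\eta>\lambda_\infty+C_0\eta$ and fails if $\alpha_\tau/\eta<\lambda_\infty-C_0\eta$.*

In part (c), fix $\Lambda$ and take $\eta=\alpha_\tau/\Lambda=O(1/\tau)$. For all large $\tau$, CommuteProp converges globally if $\Lambda>n\exp(\mathrm{KL})$ and fails if $\Lambda<n\exp(\mathrm{KL})$.

In part (b), take $\alpha_\tau/\lambda_\tau<\eta<\alpha_\tau/n$. Linearly stable minimizers exist, and they are the same for both rules. Yet from an open set of initial points, stashing converges and CommuteProp never does. Three layers and one step of delay already produce this separation.

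### 4.4 Phase Correction Method

Equation (4) suggests a remedy. Following the extrapolation idea of PipeMare, recompute at

$$
\phi_t=\theta_t-\beta(\theta_t-\theta_{t-1}). \tag{7}
$$

This needs one extra weight buffer for any $\tau$, and no extra communication.

**Corollary 4.6.** *A recomputation rule has $\kappa_\gamma\ge0$ on $M$ for every network if and only if its phase factor is $1$. Such a rule satisfies the conclusion of Theorem 4.2(a) at every threshold point with $PHg\ne0$. Rule (7) has phase factor $1$ exactly when*

$$
\beta=\frac{1-\gamma_*}{2\gamma_*\cos\omega}\sim\frac{2\tau}{\pi}.
$$

*Proof.* If $\gamma=1$, then $\kappa_\gamma=|PHg|^2$. If $\gamma\ne1$, apply Corollary 4.3 to an unevenly split scalar network at $a=\mathbf 1$. There $(Bg)_i=m_{l(i)}-1$, so $Bg$ is not parallel to $g=\mathbf 1$. Finally, (4) gives $\gamma=\gamma_*(1+2\beta\cos\omega)$ for rule (7). ∎

The obvious choice $\beta=\tau$ recovers the old weights exactly along a straight path traversed at constant speed. For an oscillation it overcorrects. By concavity of the sine, its phase factor exceeds $1$ for every $\tau\ge2$, and it tends to $\pi/2$. It therefore also reverses the drift on some networks.

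## 5 Numerical Illustration

Table 1 evaluates Theorem 4.5(b) for 28 scalar layers. The last two rows use the head, bulk and tail sizes of Chen et al. (2026). The entries are values of the formula, not measurements on a language model.

**Table 1.** Critical learning rate of stashing divided by that of CommuteProp.

| Split | $\tau=1$ | $\tau=4$ | $\tau=16$ | $\tau\to\infty$ |
|---|---|---|---|---|
| [9, 10, 9] | 1.00 | 1.00 | 1.00 | 1.00 |
| [3, 22, 3] | 1.39 | 1.50 | 1.53 | 1.54 |
| [1, 26, 1] | 1.57 | 1.99 | 2.15 | 2.21 |

A block is a unit of recomputation, and one machine may hold several. In the split [3, 22, 3], the server could store internal activations and gradients so as to form six blocks of three layers and one of four. The ratio then falls below 1.01 for every delay, with no change on the client. For the correction (7), $\tau=16$ gives $\beta\approx10.05$.

## 6 Conclusion and Future Work

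Fresh weights leave the linear stability of zero-loss points unchanged, but they alter the drift that selects among those points. Near the threshold, the whole effect is captured by one phase factor. In scalar residual networks, the drift makes the critical learning rate depend on the cut, and equal blocks are optimal.

Our results assume full-batch updates and a constant delay, and they do not cover adaptive optimizers. The global theorem concerns scalar networks with a small clipping level, where the persistent residual is of order $\zeta$. The guarantee for the phase correction is local. Since $\kappa_\gamma$ can be computed from Jacobian and Hessian products, measuring its sign in split Transformers is a natural next step.

## Appendix A. Convergence Analysis

The letters $c$ and $C$ denote positive constants that may change between lines. Put $e_t=\eta\psi(r_{t-\tau})$, where $\psi$ is the identity if there is no clipping.

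**Lemma A.1.** *Let $\varepsilon_t=\max_{0\le k\le\tau}|\theta_{t-k}-p_t|$. Uniformly near compact subsets of $M$, with all matrices evaluated at $p_t$,*

$$
r_{t+1}-r_t=-\big(JJ^\top+O(\varepsilon_t)\big)e_t,
$$

$$
p_{t+1}-p_t=-P\big[B_{e_t}(\phi_t-p_t)+(H_{e_t}-B_{e_t})(\theta_{t-\tau}-p_t)\big]+O(\varepsilon_t^3).
$$

*Proof.* The first formula follows from $G=J^\top+O(\varepsilon_t)$. Since $G(\theta,\theta)v=J^\top v$, the derivative of $Gv$ in its second argument is $H_v-B_v$. Hence $\theta_{t+1}$ equals $\theta_t-J^\top e_t$ minus the bracket, up to $O(\varepsilon_t^3)$. The point $\theta_t-J^\top e_t$ lies in the normal space at $p_t$, so it projects to $p_t$. The bracket is $O(\varepsilon_t^2)$ and $D\pi=P+O(\varepsilon_t)$, which gives the second formula. ∎

### A.1 Proof of Theorem 4.2

**Coordinates.** Fix a chart of $M$ at $p^*$. Describe the state by $p=p_t$ and

$$
w=(r_t,\dots,r_{t-\tau};\ p_{t-1}-p_t,\dots,p_{t-\tau}-p_t).
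$$

A prime denotes the next iterate. By Lemma A.1, $p'=p+O(|w|^2)$. The linear part of $w'$ is the delayed recurrence of Section 3.2 on the residuals, and a nilpotent shift on the other entries.

Let $\mu(p)$ be the eigenvalue near $\exp(i\omega)$. Smooth spectral projections split $w$ into $\xi\in\mathbb C$ and a stable part $b$. We normalize $\xi$ so that, when $b=0$,

$$
p_{t-k}=p,\qquad r_{t-k}=u_kv,\qquad u_k=\operatorname{Re}(\xi\mu^{-k}).
$$

In a suitable norm, for some $\nu_0<1$,

$$
\xi'=\mu(p)\xi+O(|w|^2),\qquad |b'|\le\nu_0|b|+C(|\xi|^2+|b|^2). \tag{8}
$$

We work in a neighbourhood $\mathcal U$ of the fixed state of small radius $\epsilon$. All estimates hold up to the first exit from $\mathcal U$, with constants independent of $\epsilon$.

By (8), $|\xi'|^2\ge(1-O(\epsilon))|\xi|^2-O(\epsilon)|b|$. Choose $\nu\in(\nu_0,1)$, then $C_1$ large, then $\epsilon$ small. This gives $|b'|-C_1|\xi'|^2\le\nu(|b|-C_1|\xi|^2)$, so

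$$
|b_t|\le C_1|\xi_t|^2+\delta_t,\qquad \delta_t=\nu^t|b_0|. \tag{9}
$$

**The drift.** On $b=0$ we have $\theta_{t-k}-p=u_kg/\lambda+O(|\xi|^2)$. Lemma A.1 gives

$$
p'-p=-\frac\eta\lambda\,u_\tau P\Big[\Big(\sum_kc_ku_k\Big)Bg+u_\tau(H-B)g\Big]+O(|\xi|^3).
$$

Write the quadratic part as $|\xi|^2X(p)+\operatorname{Re}(X_2(p)\xi^2)$. At $p^*$, the coefficient of $|\xi|^2$ in $u_ku_\tau$ is $\frac12\cos((\tau-k)\omega)$. Therefore

$$
X(p^*)=\frac{\eta}{2\lambda}V_\gamma(p^*). \tag{10}
$$

**Normal form.** Since $0<\omega\le\pi/3$, none of $\mu,\mu^2,\mu^3$ equals $1$ near $p^*$. Set $\hat p=p+\operatorname{Re}\big(X_2\xi^2/(1-\mu^2)\big)$. For each quadratic term $a_{jk}\xi^j\bar\xi^k$ of $\xi'$, add $a_{jk}\xi^j\bar\xi^k/(\mu-\mu^j\bar\mu^k)$ to $\xi$, and call the result $\hat\xi$. Then

$$
\hat\xi'=\mu(\hat p)\hat\xi+\text{error},\qquad \hat p'=\hat p+|\hat\xi|^2X(\hat p)+\text{error}.
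$$

Both errors are $O(|\xi|^3+|w||b|)$, which is $O(|\xi|^3+|w|\delta_t)$ by (9).

Put $\rho=|\hat\xi|^2$ and $\chi=|\mu(\hat p)|^2-1$. By Section 3.2, $|\mu|$ is a function of $\lambda$ with positive derivative. Using (3) and (10), there is a positive multiple $\kappa$ of $\kappa_\gamma(p^*)$ such that

$$
\begin{aligned}
\chi'&=\chi-(\kappa+O(\epsilon))\rho+O(\delta_t),\\
\rho'&=(1+\chi)\rho+O(\rho^2+|w|^2\delta_t),\\
|\hat p'-\hat p|&\le C(\rho+\delta_t).
\end{aligned} \tag{11}
$$

Let $\Sigma_t=\sum_{s<t}\rho_s$. Summing (11) and using (9) gives

$$
|\hat p_t-\hat p_0|+\rho_t+|b_t|\le C(\Sigma_t+|w_0|). \tag{12}
$$

**Part (a).** Put $Y_t=\chi_t+C_2(\rho_t+\delta_t)$ and $c=\kappa/2$. For $C_2$ large and then $\epsilon$ small, (11) gives $Y_{t+1}\le Y_t-c\rho_t$ and

$$
\rho_{t+1}-\rho_t\le\rho_t(Y_t-c\rho_t)+\delta_t\le\rho_t(Y_0-c\Sigma_{t+1})+\delta_t .
$$

Since $\sum_{s<t}\rho_s\Sigma_{s+1}\ge\Sigma_t^2/2$, summation yields

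$$
\rho_t+\frac c2\Sigma_t^2\le\rho_0+|Y_0|\Sigma_t+\frac{|b_0|}{1-\nu}.
$$

Thus $\sup_t\Sigma_t\to0$ as the initial point tends to $p^*$. By (12), a trajectory that starts close enough never leaves $\mathcal U$. It has $\sum_t\rho_t<\infty$, so $w_t\to0$ by (9), and $\hat p_t$ converges by (11).

**Part (b).** For the scalar delayed recurrence, the history $(1,0,\dots,0)$ is a cyclic vector, and its $\tau$-th iterate is $(1,\dots,1)$. The recurrence is invertible, so a constant history has a nonzero component in every eigendirection. Hence, for a suitable $C_3$, all initial points near $p^*$ with $r_0\ne0$ nearly parallel to $v$ lie in the cone $|b|\le C_3|\xi|$.

By (8), this cone is forward invariant in $\mathcal U$ when $\epsilon$ is small. In the cone, (11) gives $\rho'=\rho(1+\chi+O(\rho+\delta_t))$. Put $Y_t=\chi_t-C_2(\rho_t+\delta_t)$ and $c=|\kappa|/2$. For $C_2$ large and $\epsilon$ small,

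$$
Y_{t+1}\ge Y_t+c\rho_t,\qquad \rho_{t+1}\ge(1+Y_t)\rho_t .
$$

Since $\kappa\ne0$, there are points $p_0$ arbitrarily close to $p^*$ with $\lambda(p_0)>\lambda(p^*)$. Taking $r_0$ as above and sufficiently small gives an open set of initial points with $Y_0>0$ and $\rho_0>0$. For these, $\rho_t$ grows geometrically until the trajectory leaves $\mathcal U$.

At the exit time, (12) gives $\Sigma_t\ge\epsilon^2/C$ if the start was close enough to $p^*$. Finally, $|p_t-\hat p_t|\le C\rho_t$, so for $C_2$ large

$$
|\mu(p_t)|^2-1\ge Y_t\ge c\,\epsilon^2/C .
$$

This is a fixed increase in sharpness. ∎

### A.2 Proof of Lemma 4.4

Write $\lambda_t=\lambda(p_t)$ and $R_t=\max_{|s-t|\le4\tau}|r_s|$. Steps have length $O(\zeta)$, so $R_t=O(\zeta)$ on $[t_0,t_1]$. It follows that $\Delta_t$, $e_t^2$ and $r_{t-\tau}^2$ are comparable. Since the clock is bounded, sums over $[t_0,t_1)$ satisfy

$$
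\sum R_t^2\le C,\qquad \sum R_t^3=O(\zeta),\qquad \sum|p_{t+1}-p_t|\le C .
$$

The last bound uses Lemma A.1 and $\varepsilon_s=O(\max_{s-2\tau\le j\le s}|r_j|)$.

Write $X_t\equiv Y_t$ if $\sum_{t\in I}\Xi(p_t)(X_t-Y_t)=O(\zeta)$ for each smooth function $\Xi$, uniformly over subintervals $I$. Terms of size $O(R_t^3)$ are equivalent to zero. Summation by parts shows that $X_{t+1}\equiv X_t$ whenever $X_t=O(\zeta^2)$. So quadratic expressions may be shifted in time.

Lemma A.1 gives, for $|s-t|\le\tau+1$ and $0\le k\le\tau$,

$$
r_{s+1}-r_s=-\lambda_te_s+O(R_t^2),\qquad \theta_{t-k}-p_t=r_{t-k}\,g/\lambda_t+O(R_t^2). \tag{13}
$$

**The drift.** For stashing, Lemma A.1 and (13) give $p_{t+1}-p_t\equiv\Delta_tV_1(p_t)$. For CommuteProp they give

$$
p_{t+1}-p_t\equiv-\Delta_tP(H-B)g-\frac{e_tr_t}{\lambda_t}PBg .
$$

For either rule, $0\equiv r_{t+1}^2-r_t^2\equiv-2\lambda_te_tr_t+\lambda_t^2e_t^2$. Hence

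$$
\frac{e_tr_t}{\lambda_t}\equiv\frac{e_t^2}2=\gamma_t\Delta_t,\qquad \gamma_t:=\frac{\lambda_te_t}{2r_{t-\tau}}\in\Big[0,\frac{\eta\lambda_t}2\Big], \tag{14}
$$

with $\gamma_t=0$ if $r_{t-\tau}=0$. So CommuteProp satisfies $p_{t+1}-p_t\equiv\Delta_tV_{\gamma_t}(p_t)$.

**Upper bound on $\gamma$.** Let $\Psi$ be the convex primitive of $\psi$ with $\Psi(0)=0$. Then $e_t(r_t-r_{t-\tau})\le\eta(\Psi(r_t)-\Psi(r_{t-\tau}))\equiv0$. Dividing by $\lambda_t$ and using (14) gives

$$
\sum_I\gamma_t\Delta_t\le\sum_I\Delta_t+O(\zeta). \tag{15}
$$

**Lower bound on $\gamma$.** By (13) and time shifts,

$$
\lambda_tr_t(e_{t+\tau}+e_{t-\tau-1})\equiv r_t\big(r_{t+\tau}-r_{t+\tau+1}+r_{t-\tau-1}-r_{t-\tau}\big)\equiv0 .
$$

Also $(\eta r_t-e_{t+\tau})(e_{t+\tau}+e_{t-\tau-1})\ge0$. Indeed, the first factor is nonzero only if $|e_{t+\tau}|=\eta\zeta$, and it then has the sign of $e_{t+\tau}$. Combining these facts gives $\sum_Ie_{t+\tau}(e_{t+\tau}+e_{t-\tau-1})\le O(\zeta)$. After time shifts this becomes

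$$
\sum_I(e_t+e_{t-2\tau-1})^2=O(\zeta). \tag{16}
$$

Next, (13) and (14) give $\Delta_t\equiv e_t\big(\frac12e_t+\sum_{j=1}^\tau e_{t-j}\big)$. Put $\hat e(\vartheta)=\sum_{t\in I}e_t\exp(it\vartheta)$. Truncation to $I$ changes quadratic sums by $O(\zeta^2)$, so Parseval's identity gives

$$
\sum_I\Delta_t=\frac1{2\pi}\int_{-\pi}^{\pi}W|\hat e|^2\,d\vartheta+O(\zeta),\qquad W(\vartheta)=\frac{\sin((\tau+\frac12)\vartheta)}{2\sin(\vartheta/2)} .
$$

The zeros of $1+\exp(i(2\tau+1)\vartheta)$ are simple and lie at the odd multiples of $\omega$. At those points $W\le1/\alpha_\tau$. Hence $W\le1/\alpha_\tau+C|1+\exp(i(2\tau+1)\vartheta)|$ everywhere. By Cauchy–Schwarz and (16),

$$
\sum_I\Delta_t\le\frac1{\alpha_\tau}\sum_Ie_t^2+O(\sqrt\zeta)=\frac1{\gamma_*}\sum_I\gamma_t\Delta_t+O(\sqrt\zeta). \tag{17}
$$

**Passage to the limit.** Let $\bar p$ and $\bar\gamma$ equal $p_t$ and $\gamma_t$ on $[\sigma_t,\sigma_{t+1})$. Consider the curve $p_{t_0}+\int_0^\sigma V_{\bar\gamma}(\bar p)$, with $V_1$ in place of $V_{\bar\gamma}$ for stashing. It is uniformly Lipschitz and lies within $O(\zeta)$ of $p_t$ at $\sigma=\sigma_t$. Extend it as a constant to $[0,T]$, and extend $\bar\gamma$ by zero.

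Suppose the lemma fails along a sequence $\zeta\to0$. Along a subsequence the lengths converge, these curves converge uniformly, and $\bar\gamma$ converges weak-star. Since $V_\gamma$ is affine in $\gamma$, the limit solves the differential equation in (5). By (14), (15) and (17), the bounds in (5) hold after integration over every subinterval, and hence almost everywhere. The limit is an admissible arc, which is a contradiction. ∎

### A.3 Two Lemmas for the Global Theorem

The first lemma rules out convergence along the stable directions of an unstable minimizer.

**Lemma A.2.** *For $\alpha_\tau<k_1\le k_2$ there is $\delta>0$ with the following property. Let $r_{-\tau}=\dots=r_0\ne0$ and $r_{t+1}=r_t-k_tr_{t-\tau}$, with all $k_t>0$. If eventually $k_t\in[k_1,k_2]$ and $|k_{t+1}-k_t|\le\delta$, then $(r_t)$ is unbounded.*

*Proof.* Every window $(r_{t-\tau},\dots,r_t)$ is nonzero, because the recurrence is invertible. By induction it has at most one sign change, ignoring zeros. Indeed, if its last $\tau$ entries have no sign change, the next window has at most one. If they change sign, say from negative to positive, then $r_{t-\tau}\le0\le r_t$. So $r_{t+1}\ge0$ and no change is added.

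Suppose there are bounded counterexamples with $\delta\to0$. In each, choose a late window whose norm is at least half the supremum over later windows. Normalize it and pass to a subsequence. The limit is a nonzero bounded solution of $u_{t+1}=u_t-ku_{t-\tau}$ with $k>\alpha_\tau$. Its windows have at most one sign change, since this is a closed condition.

Equation (2) has no positive root, because $\mu^\tau(1-\mu)<1/(\tau+1)<\alpha_\tau$ for $\mu>0$. A multiple root would equal $\tau/(\tau+1)$, so all roots are simple. Roots of equal modulus have equal $|1-\mu|$ and are therefore equal or conjugate. Consequently

$$
u_t=|\mu|^t\big(a\cos(\vartheta t+\varphi)+o(1)\big)
$$

for a root with $|\mu|\le1$ and argument $\vartheta\in(0,\pi]$, where the leading term is not identically zero. Taking limits along times with $\exp(i\vartheta t)\to1$ shows that every window of $\cos(\vartheta t+\varphi)$ has at most one sign change.

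By (2), $\tau\vartheta+\arg(1-\mu)=2\pi j$, where $\arg(1-\mu)\in(-\pi/2,0]$ and $j\ge0$.

If $j=0$, the triangle with vertices $0,1,\mu$ has angles $\vartheta$, $\tau\vartheta$ and $\pi-(\tau+1)\vartheta$. The inequality $|\mu|\le1$ forces $\vartheta\le\omega$. The function $\sin((\tau+1)\vartheta)/\sin\vartheta=\sum_{m=0}^\tau\cos((\tau-2m)\vartheta)$ decreases on $(0,\omega]$. So

$$
k\le|1-\mu|=\frac{\sin\vartheta}{\sin((\tau+1)\vartheta)}\le\frac{\sin\omega}{\sin((\tau+1)\omega)}=\alpha_\tau,
$$

a contradiction.

If $j\ge1$, then $\tau\vartheta\ge2\pi$. For $\vartheta=\pi$ we have $\tau\ge2$ and alternating signs, which is impossible. For $\vartheta<\pi$ we have $\tau\ge3$, and consecutive real zeros of the cosine are at distance $\pi/\vartheta\in(1,\tau/2]$. An integer lies strictly between two such zeros. The nearest integers strictly outside them differ by at most $\lfloor\tau/2+2\rfloor\le\tau$. These three integers give two sign changes in one window, again a contradiction. ∎

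From now on the network is the scalar residual network. Put $Z=\max_iz_i-\min_iz_i$. The sets $\{a>0: Z\le Z_1,\ 1/F\le f\le F\}$ are compact. The *landing point* of a positive vector is the unique point of $M$ with the same differences $z_i-z_j$. It depends smoothly on the vector.

Call compact sets $(\mathcal C,\mathcal K_1,\mathcal K_2)$ in $M$ a *trap* if $\mathcal C\subset\operatorname{int}\mathcal K_1\neq\emptyset$ and, for some $T$, every admissible arc from $\mathcal K_1$ stays in $\mathcal K_2$ and lies in $\mathcal C$ at all times $\sigma\ge T$ in its domain.

**Lemma A.3.** *Fix a trap, a neighbourhood of $\mathcal K_2$, and a compact set $\Theta$ of positive initial points whose landing points lie in $\operatorname{int}\mathcal K_1$. For small $\zeta$, all trajectories from $\Theta$ remain in a fixed compact subset of the positive orthant. Eventually they satisfy $|r_t|\le A\zeta$, with $A$ independent of $\zeta$, and $p_t$ stays in the given neighbourhood.*

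*Proof.* Choose $\Omega=\{a>0:Z\le Z_1,\ 1/F\le f\le F\}$ with $\Theta$ and $\mathcal K_2$ in its interior. The entries of $\nabla f$ and $G$ are positive. So, while the trajectory is in $\Omega$, the mean value theorem gives

$$
r_{t+1}=r_t-k_t\psi(r_{t-\tau}),\qquad 0<k_-\le k_t\le k_+ . \tag{18}
$$

If $|r_t|>\tau k_+\zeta$, then $r_{t-\tau}$ has the sign of $r_t$, and $|r_{t+1}|\le|r_t|$. Hence the band $|r|\le A\zeta$, with $A=(\tau+1)k_++1$, is invariant. Outside the band, $|r_t|$ falls by at least $k_-\zeta$ per step.

Each step changes $z_i-z_j$ by $O(\zeta^2)$, because $G=\nabla f(\theta_t)+O(\zeta)$ and $a_i\partial_if=f$ for all $i$. So the trajectory enters the band after $O(1/\zeta)$ steps, without leaving $\Omega$. After $4\tau$ further steps it is within $O(\zeta)$ of its initial landing point.

Divide the rest of the trajectory into segments of clock length between $T+1$ and $T+2$, allowing a shorter last one. Apply Lemma 4.4 with $\mathcal K=\Omega\cap M$ and small $\epsilon$ to the initial portions of each segment, up to any exit from $\Omega$. By induction, each approximating arc starts in $\mathcal K_1$. So each segment stays within $\epsilon$ of $\mathcal K_2$, and each complete segment ends within $\epsilon$ of $\mathcal C$. Steps are $O(\zeta)$, so no exit occurs. ∎

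### A.4 Proof of Theorem 4.5

Put $\Lambda=\alpha_\tau/\eta$. Admissible arcs solve (6) with $\gamma\in[\gamma_*,1]$, where $\gamma=1$ for stashing. Differential inequalities below hold almost everywhere.

**Step 1: boundedness.** For two layers in the same block,

$$
\frac d{d\sigma}(z_i-z_j)=-2\gamma s_is_j(z_i-z_j). \tag{19}
$$

So the largest in-block difference $D$ does not increase.

Suppose $Z\ge D+2n$. If $z_i$ is maximal, every layer in its block has $z\ge2n$, so $q_i\le S_{l(i)}\le\frac12$. If $z_j$ is minimal, then $z_j\le1$, so $q_j\ge s_j\ge1$. Thus $\dot Z\le-1$. It follows that $Z\le Z(0)+2n$ along every arc.

By (19), $D$ then decays exponentially. Hence $Z\le2n+1$ after a time that is uniform over compact sets of starting points. For every $Z_1>2n+1$, the sets

$$
\{Z\le2n+1\},\qquad\{Z\le Z_1\},\qquad\{Z\le Z_1+2n\}
$$

therefore form a trap.

**Step 2: two criteria.**

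*(A) If admissible arcs from each compact set have bounded length, the rule converges globally.*

By Step 1 and Lemma A.3, trajectories from a compact set eventually stay within $O(\zeta)$ of a fixed compact subset of $M$. For small $\zeta$, Lemma 4.4 then shows that their total clock is finite. Thus $\sum r_t^2<\infty$. Lemma A.1 gives $\sum|p_{t+1}-p_t|<\infty$, so $\theta_t$ converges to a point of $M$.

Arcs of positive length have $\lambda\ge\Lambda$. To apply (A), it is therefore enough to show that arcs from a compact set would reach $\lambda<\Lambda$ within a uniform time.

*(B) If some trap has $\lambda>\Lambda$ on $\mathcal K_2$, the rule fails.*

Take a small closed ball $\Theta$, disjoint from $M$, with landing points in $\operatorname{int}\mathcal K_1$. By Lemma A.3, eventually $\eta\lambda(p_t)\ge\alpha_\tau+c$. Equation (18) is a linear recurrence with positive coefficients $k_t\psi(r_{t-\tau})/r_{t-\tau}$, where the ratio is read as $1$ at zero. If $|r_t|\le\zeta$ for all large $t$, these coefficients eventually equal $\eta\lambda(p_t)+O(\zeta)$ and have increments $O(\zeta)$. For small $\zeta$ this contradicts Lemma A.2.

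In particular, both rules fail when $\Lambda<n$.

**Step 3: part (a).** For stashing, (19) holds for all pairs of layers. Arcs therefore approach $a=\mathbf 1$ exponentially, and (A) applies when $\Lambda>n$.

For CommuteProp, write $\tilde m=\gamma+(1-\gamma)m\ge1$. A layer in a block of size $m$ has $q_i=\tilde ms_i+O(D)$. For two layers whose blocks both have size $m$,

$$
\frac d{d\sigma}(z_i-z_j)=-2\tilde m\,s_is_j(z_i-z_j)+O(D).
$$

Let $E\ge D$ be the largest difference over all pairs with equal block size. Since $D\le D(0)\exp(-c\sigma)$, arcs from a compact set satisfy

$$
E(\sigma)\le C\exp(-c\sigma)\,E(0). \tag{20}
$$

For an even split $E=Z$, so (A) again applies when $\Lambda>n$. Together with Step 2, this proves (a).

**Step 4: part (b).** Fix a layer $i$ in a small block and a layer $j$ in a large block, and put $x=z_j/z_i$. When $E=0$, we have $s_i=x^{n_+/n}$ and $s_j=x^{-n_-/n}$. Equation (6) then gives

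$$
\dot x=\frac{2nx\,s_is_j}{\lambda}(q_j-q_i),\qquad q_j-q_i=\tilde m_-s_j\big(Q(\gamma)-x\big).
$$

So, on compact sets,

$$
\dot x=b(\sigma)\big(Q(\gamma)-x\big)+O(E),\qquad \lambda=\ell(x)+O(E), \tag{21}
$$

where $b$ lies between two positive constants. The function $Q$ is strictly decreasing with $Q(1)=1$. The function $\ell$ is strictly increasing on $[1,\infty)$ with $\ell(1)=n$. Put $x_*=Q(\gamma_*)>1$, so that $\lambda_\tau=\ell(x_*)>n$.

Since $1\le Q(\gamma)\le x_*$, equations (20) and (21) show that arcs from a compact set approach $\{E=0,\ 1\le x\le x_*\}$ uniformly. On this set $\lambda\le\lambda_\tau$. Thus (A) applies when $\Lambda>\lambda_\tau$.

Now let $n\le\Lambda<\lambda_\tau$, and choose $x_c\in[1,x_*)$ with $\ell(x_c)=\Lambda$. At $E=0$ and $x=x_c$, the upper bound in (5) gives $\gamma\le\eta\Lambda/2=\gamma_*$. Hence $Q(\gamma)-x\ge x_*-x_c>0$ there.

By continuity, there are $x_c<x_1<x_2<x_*$ and $E_1>0$ such that, on $\{Z\le4n+2,\ E\le E_1\}$,

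$$
\dot x\ge c\quad\text{if }x_c\le x\le x_2,\qquad\qquad \lambda>\Lambda\quad\text{if }x\ge x_1 .
$$

By Step 1 and (20), the following sets form a trap when $E_0>0$ is small:

$$
\begin{aligned}
\mathcal C&=\{Z\le2n+1,\ x\ge x_2,\ E\le E_0/2\},\\
\mathcal K_1&=\{Z\le2n+2,\ x\ge x_1,\ E\le E_0\},\\
\mathcal K_2&=\{Z\le4n+2,\ x\ge x_1,\ E\le E_1\}.
\end{aligned}
$$

The point with $E=0$ and $x=x_*$ lies in $\mathcal C$, so $\mathcal K_1$ has nonempty interior. Criterion (B) now proves (b).

**Step 5: part (c).** Put $S^*=\prod_lm_l^{m_l/n}$ and $z_i^*=m_{l(i)}/S^*$. This defines a point of $M$ with $Z\le n$ and all $S_l=S^*$. Its sharpness is $\lambda_\infty$. Let

$$
U=\max_i(z_i-z_i^*)-\min_i(z_i-z_i^*).
$$

Both $z$ and $z^*$ have product $1$, so the maximum is nonnegative and the minimum is nonpositive. Thus $\|z-z^*\|_\infty\le U$. Also $D\le U$, because $z^*$ is constant on blocks.

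On $\{Z\le4n+2\}$, with constants depending only on the split, we have $|\lambda-\lambda_\infty|\le CU$ and

$$
q_i=S^*-S^*s_i(z_i-z_i^*)+O(\gamma+D).
$$

By (5), $\gamma\le C\eta$ on this set. Applying (6) to a maximizing and a minimizing index gives

$$
\dot U\le-cU+C(\eta+D). \tag{22}
$$

By Step 1 and (22), arcs from a compact set satisfy $Z\le2n+1$ and $U\le C_1\eta$ after a uniform time. Here $C_1$ depends only on the split. For $C_0$ large, (A) therefore applies when $\Lambda>\lambda_\infty+C_0\eta$.

Finally, suppose $\Lambda<\lambda_\infty-C_0\eta$. Taking $C_0\ge2C_1\lambda_\infty$ ensures that $2C_1\eta\le1$. An arc with $U(0)\le2C_1\eta$ then has $Z\le3n+1$ and $D\le2C_1\eta$ throughout. By (22) it also has $U\le C_2\eta$, where $C_2$ depends only on the split. Hence

$$
\{U\le C_1\eta\},\qquad\{U\le2C_1\eta\},\qquad\{U\le C_2\eta,\ Z\le3n+1\}
$$

form a trap. For $C_0$ large, $\lambda>\Lambda$ on the last set, and (B) applies. ∎
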